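# Existence of motions for rigid bodies with sliding and rolling friction, and non-existence for two discs with sliding friction alone

Claude

*Autonomous unpublished manuscript*

## Abstract.

The initial value problem for finitely many free rigid bodies among fixed obstacles, with dry friction and inelastic impacts, is studied without the usual assumption that the bodies cannot jam. A collision may consist of several inelastic impacts at the same instant. If every contact resists relative rotation as well as sliding, however weakly, then a solution with finite contact impulses exists on any bounded time interval, in two or three dimensions. The gap functions are assumed to be $C^1$, and the applied forces continuous with a growth bound on their power. No constraint qualification, rank condition or upper bound on the friction coefficients is needed. The solution is the limit of a subsequence of time-stepping solutions with suitably selected multipliers. With sliding friction alone the statement is false. For every positive friction coefficient, two equal homogeneous discs moving under gravity in a suitable channel have no such solution beyond a finite time, for an open set of initial data.

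## 1. Introduction.

Rock masses, granular materials and grasped objects are commonly simulated as rigid bodies with unilateral contacts and Coulomb friction. Such systems jam. The contact forces can then balance each other, and their size is not determined by the motion.

Lötstedt [12] gave one of the first time-stepping methods for these problems, and met two difficulties. The equations of motion need not have a solution [11], and the multipliers of a statically indeterminate system are not unique. He made each step solvable by prescribing bounds for the friction forces, and selected the multipliers of least norm. This leaves open whether there is a motion for the computed solution to approximate.

The accepted answer is that the paradoxes of Painlevé disappear when the contact forces are allowed to be measures, as proposed by Moreau [15]. The main results are the following.

(i) Monteiro Marques [14] proved existence for one contact.

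(ii) Stewart [17] proved that a time-stepping method has limits satisfying a measure differential inclusion, and verified Coulomb's law in the limit for a class of problems with one contact. Anitescu [3] obtained such an inclusion for a convex method. Both assume that the friction cone is *pointed*: admissible contact forces with zero resultant must vanish.

(iii) Halm and Posa [9] treat simultaneous impacts by a differential inclusion in an auxiliary variable. They show that physical time advances under a non-degeneracy assumption of the same kind.

(iv) A single time-step is solvable for polyhedral friction cones, Anitescu and Potra [4], and for circular cones under a feasibility condition, Acary et al. [2].

Surveys are found in [5], [6] and [18]. Pointedness supplies the bound on the impulses in the convergence proofs, and it does so by excluding jamming. In this paper we determine what happens without it.

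Theorem 1 states that no geometric condition has to replace pointedness if every contact has positive sliding friction and positive resistance to relative rotation. Such resistance is a standard addition to Coulomb's law, see e.g. [1]. The theorem concerns free bodies, fixed obstacles, $C^1$ gap functions and inelastic impacts, which may be compound. The contact normals may be linearly, or even positively, dependent. We know of no earlier existence theorem of this generality.

Theorem 2 states that the resistance to rotation cannot be omitted. Two discs roll down a channel towards its widest section, and no solution gets past this event, with or without inelastic impacts. The walls are a line and a circle, the contact normals are linearly independent, and the friction coefficient is any positive number. Thus the admission of impulses does not make Coulomb's law consistent in general. The mechanism differs from the dynamic jam of Génot and Brogliato [7], which occurs with a pointed cone.

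The main tool for Theorem 1 is a norm in velocity space which decreases in proportion to every velocity change caused by the contacts. The closest earlier result is that of Güntürk and Thao [8], who show that in finite dimensions products of relaxed projections on finitely many subspaces have trajectories of finite length. See also Meshulam [13] for boundedness in the affine case. Here we need simultaneous and oblique corrections, moving subspaces, and a bound on the individual impulses.

The problem is formulated in §2. Existence is proved in §3 and non-existence in §4. Extensions and limitations are discussed in §5.

## 2. The governing equations.

Consider $N$ rigid bodies in $\mathbb R^d$, $d=2$ or $3$, not connected by joints. The fixed obstacles form body $0$. The configuration $q$ belongs to $Q=SE(d)^N$, regarded as a closed submanifold of a Euclidean space. The vector $v\in\mathbb R^m$ contains the velocities of the centers of gravity and the angular velocities in principal axes. It is scaled so that the kinetic energy is $\frac12\|v\|^2$. Then $\dot q=\Gamma(q)v$, with $\Gamma$ smooth and bounded.

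Let $\xi_b$ be the twist of body $b$, i.e. the coefficients of its affine velocity field in a fixed frame. We have $\xi_0=0$ and $(\xi_1,\dots,\xi_N)=Z(q)v$, where $Z$ is smooth and invertible. Each constraint $\phi_i(q)\ge0$, $i=1,\dots,p$, belongs to a pair of bodies $b,b'$. Put

$$L_i(q)=\{v\mid \xi_b=\xi_{b'}\}. \tag{2.1}$$

These are the velocities for which the two bodies move as one. Observe that $Z(q)L_i(q)$ is independent of $q$.

Define $g_i(q)\in\mathbb R^m$ by $d\phi_i/dt=g_i\cdot v$. Friction is described by the dissipated power per unit normal force, $D_i(q,v)$. The main example is

$$D_i(q,v)=\mu_i\|u_i\|+\rho_i\|\omega_i\|, \tag{2.2}$$

where $u_i$ is the slip velocity and $\omega_i$ the relative angular velocity. In three dimensions $\omega_i$ includes both rolling and spinning. Sliding friction alone corresponds to $\rho_i=0$. The applied and gyroscopic forces are collected in $f(t,q,v)$, $0\le t\le T$. We use three assumptions.

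**(A1)** $\phi_i\in C^1(Q)$, and $D_i$ is continuous and is a seminorm in $v$.

**(A2)** $f$ is continuous and $v\cdot f\le C_f(1+\|v\|^2)$.

**(A3)** $|g_i(q)\cdot v|+D_i(q,v)=0$ if and only if $v\in L_i(q)$.

The relative motion of two bodies is determined by their relative velocity at one point and their relative angular velocity. Hence (2.2) satisfies (A3) when $\mu_i>0$ and $\rho_i>0$. Only the values near contact matter. Elsewhere a signed distance $\phi_i$ may be smoothly truncated, and $D_i$ may be continued as a norm of $\xi_b-\xi_{b'}$.

The reaction at contact $i$ is $r_i=\lambda_ig_i+k_i$, where $\lambda_i$ is the normal multiplier and $k_i\in\mathbb R^m$ the generalized friction force. The *contact law* at $(q,v)$ is

$$\lambda_i\ge0,\qquad \lambda_i=0\ \text{ if }\ \phi_i(q)>0\ \text{ or }\ g_i(q)\cdot v>0, \tag{2.3a}$$

$$k_i\cdot w\le\lambda_iD_i(q,w)\ \text{ for all } w,\qquad k_i\cdot v=-\lambda_iD_i(q,v). \tag{2.3b}$$

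For (2.2), condition (2.3b) is Coulomb's law with the exact circular cone. The friction force is at most $\mu_i\lambda_i$ and the torque at most $\rho_i\lambda_i$. Each attains its bound and opposes the corresponding velocity when that velocity is non-zero. By (2.3),

$$r_i\cdot v=-\lambda_i\big(|g_i\cdot v|+D_i(q,v)\big)\le0. \tag{2.4}$$

In order to describe impacts we use an auxiliary variable $s$, which continues to run while time stands still. The device goes back to Routh [16] and is used in [9]. A prime denotes $d/ds$.

**Definition.** A *solution* on $[0,T]$ with initial data $(q_0,v_0)$ consists of Lipschitz functions $t,q,v$ of $s\in[0,1]$, measurable $\lambda_i,k_i$, and a closed set $\Sigma\subset[0,1]$ containing $0$ and $1$, with the following properties.

1. The function $t$ is non-decreasing from $0$ to $T$, and is constant on each component of $[0,1]\setminus\Sigma$.
2. We have $q(0)=q_0$, $v(0)=v_0$ and $\phi_i(q(s))\ge0$.
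3. For almost all $s$,
$$q'=t'\,\Gamma(q)v,\qquad v'=t'f(t,q,v)+\sum_i(\lambda_ig_i+k_i), \tag{2.5}$$
and (2.3) holds at $(q(s),v(\sigma(s)))$, where $\sigma(s)=\min\,(\Sigma\cap[s,1])$.

Note that $q(\sigma(s))=q(s)$. A component of $[0,1]\setminus\Sigma$ is an inelastic impact in Moreau's sense, in which the impulse obeys the contact law at the velocity after the impact. An interval in $\Sigma$ on which $t$ is constant is an inelastic impact process in Routh's sense. Any succession of these is permitted at one instant.

Every solution of Moreau's inelastic measure formulation [15] is a solution in this sense. To see this, take $s$ proportional to time plus the variation of $v$, fill the jumps by segments, and remove the corresponding open intervals from $\Sigma$.

Conversely, for all but countably many times there is exactly one $s$ with $t(s)=t$, and this $s$ lies in $\Sigma$. Thus a solution defines a velocity $v(t)$ of bounded variation with $\dot q=\Gamma v$. Outside the exceptional times, the density of the reaction measure satisfies (2.3) at $(q(t),v(t))$.

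## 3. Problems with sliding and rolling friction.

The discrete equations are stated first, and we show that bounded impulses suffice for convergence of a subsequence. The bound is then derived from a proposition on subspaces. The letter $C$ denotes constants independent of the step size.

### 3.1 Advancing the solution in time.

We use an implicit step of the type introduced by Moreau [15], see also [4] and [10]. Let $T/h$ be an integer and $f_j=f(jh,q_j,v_j)$. Determine $v_{j+1}$ and the impulses $\lambda_{ij},k_{ij}$ from

$$\begin{gathered}v_{j+1}=v_j+hf_j+\sum_i\big(\lambda_{ij}g_i(q_j)+k_{ij}\big),\\ \text{(2.3) holds at }(q_j,v_{j+1}),\qquad g_i(q_j)\cdot v_{j+1}\ge0\ \text{ if }\ \phi_i(q_j)\le0.\end{gathered} \tag{3.1}$$

Then obtain $q_{j+1}$ by following $\dot q=\Gamma(q)v_{j+1}$ from $q_j$ during the time $h$.

**Theorem 1.** *Assume (A1)–(A3) and $\phi_i(q_0)\ge0$ for all $i$. Then the following holds for all sufficiently small $h$.*

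*(a) Every sequence satisfying (3.1) has $\sum_j\|v_{j+1}-v_j\|\le C$.*

*(b) Each step (3.1) is solvable, and the solutions can be selected so that $\sum_{i,j}\lambda_{ij}\le C$.*

*For every such selection, a subsequence converges as $h\to0$, uniformly after reparametrization, to a solution on $[0,T]$ with bounded $\lambda_i(s),k_i(s)$. In particular, a solution with finite contact impulses exists.*

We begin with two estimates which do not use (A3). If $v=v^-+\sum r_i$ and (2.3) holds at $(q,v)$, then $v\cdot(v-v^-)\le0$ by (2.4). Hence

$$\|v\|^2+\|v-v^-\|^2\le\|v^-\|^2. \tag{3.2}$$

Together with (A2), this gives

$$1+\|v_{j+1}\|^2\le(1+2C_fh)(1+\|v_j\|^2)+h^2\|f_j\|^2.$$

Put $B^2=(2+\|v_0\|^2)e^{2C_fT}$. As long as the velocities are bounded by $B$, the configurations stay in a fixed compact set $Q_0$ and $\|f_j\|\le C$. By induction, for small $h$,

$$\|v_j\|\le B,\qquad q_j\in Q_0\qquad\text{for all } j. \tag{3.3}$$

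Furthermore, $\phi_i(q_{j+1})=\phi_i(q_j)+hg_i(q_j)\cdot v_{j+1}+o(h)$, uniformly in $j$. If $\phi_i(q_j)>0$, then $\phi_i(q_{j+1})\ge-Ch$. Otherwise $\phi_i$ decreases by at most $o(h)$ in the step. Therefore

$$\min_j\phi_i(q_j)\ge-o(1),\qquad h\to0. \tag{3.4}$$

**Proposition 1.** *Assume (A1), (A2) and $\phi_i(q_0)\ge0$. Suppose that (3.1) has solutions with $\sum_{i,j}\lambda_{ij}\le C$ for a sequence $h\to0$. Then a subsequence converges, uniformly after reparametrization, to a solution with bounded multipliers.*

**Proof.** Partition $[0,1]$ by nodes $s_j$, with $s_{j+1}-s_j$ proportional to $h+\sum_i\lambda_{ij}$. Let $t_h$ and $v_h$ be the piecewise linear interpolants of $jh$ and $v_j$. On $(s_j,s_{j+1})$ let $q_h'=t_h'\Gamma(q_h)v_{j+1}$, and define the multipliers as $(\lambda_{ij},k_{ij})/(s_{j+1}-s_j)$.

These multipliers are uniformly bounded, and $t_h,q_h,v_h$ are uniformly Lipschitz. Pass to a subsequence along which the three functions converge uniformly, their derivatives and the multipliers converge weakly$^*$ in $L^\infty$, and the sets of nodes converge in the Hausdorff metric to a set $\Sigma$. By (3.4), $\phi_i(q)\ge0$.

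A compact interval disjoint from $\Sigma$ eventually lies within one step. Thus $t_h'\to0$ pointwise outside $\Sigma$, and $t$ is constant on each component of the complement.

For fixed $s$, let $j$ be such that $s_j<s\le s_{j+1}$. Discard the countably many points $s$ which are $0$, $1$ or end points of these components. Then $s_{j+1}\to\sigma(s)$, and $s_j\to s$ if $s\in\Sigma$. Consequently $q_j\to q(s)$ and $v_{j+1}\to v(\sigma(s))$ almost everywhere, and $v_j\to v(s)$ almost everywhere on $\Sigma$. Since $t_h'\to0$ outside $\Sigma$, we obtain (2.5) in the limit.

Finally, (2.3a) can be written

$$\lambda_i\ge0,\qquad \lambda_i\max(\phi_i,0)=\lambda_i\max(g_i\cdot v,0)=0.$$

These relations and (2.3b) are linear in the multipliers, with coefficients that converge boundedly almost everywhere. They therefore hold for the weak$^*$ limits. In (2.3b) it suffices to consider a countable dense set of $w$. ∎

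### 3.2 A norm adapted to a family of subspaces.

The energy inequality (3.2) controls only the squares of the velocity changes. To control the changes themselves we modify the Euclidean norm.

**Proposition 2.** *Let $L_1,\dots,L_p$ be subspaces of $\mathbb R^m$, let $P_i$ be the orthogonal projector on $L_i^\perp$, and let $0<\gamma\le1$. There are a norm $V\le\|\cdot\|$ and a constant $\eta>0$ with the following property. If*

$$r_i\in L_i^\perp,\qquad r_i\cdot x\le-\gamma\|r_i\|\,\|P_ix\|,\qquad i=1,\dots,p, \tag{3.5}$$

*and $r=\sum r_i$, then*

$$V(x)\le V(x-r)-\eta\|r\|,\qquad \eta\sum_{i:\,x\notin L_i}\|r_i\|\le\|r\|. \tag{3.6}$$

**Proof.** Let $\mathcal L$ be the finite family of all intersections of the $L_i$, including $\mathbb R^m$. Denote the orthogonal projector on $L$ by $\Pi_L$. There is a $K\ge1$ such that

$$\operatorname{dist}(z,L\cap L')\le K\operatorname{dist}(z,L')\qquad\text{for } L,L'\in\mathcal L,\ z\in L,$$

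because the two distances are seminorms on $L$ with the same kernel. Choose $\Theta>3$ with $\sqrt{\Theta-3}/K-\sqrt3\ge8/\gamma$. Put $\delta_j=\Theta^{-j-1}$, $\eta=\delta_m/2$, and

$$W=\{w\mid\|\Pi_Lw\|^2\le1-\delta_{\dim L}\ \text{ for all } L\in\mathcal L\},\qquad V(x)=\max_{w\in W}w\cdot x. \tag{3.7}$$

The set $W$ is a symmetric convex body contained in the unit ball. Hence $V$ is a norm and $V\le\|\cdot\|$.

*Step 1.* Let $L,L'\in\mathcal L$, $L\not\subset L'$ and $j=\dim L$. Suppose that $\|w\|\le1$ and that $w$ satisfies the constraint in (3.7) belonging to $L\cap L'$. We claim that

$$\|\Pi_Lw\|^2\ge1-3\delta_j\quad\Longrightarrow\quad\operatorname{dist}(w,L')\ge(8/\gamma)\sqrt{\delta_j}. \tag{3.8}$$

Indeed, $z=\Pi_Lw$ satisfies $\|w-z\|\le\sqrt{3\delta_j}$ and

$$\operatorname{dist}(z,L\cap L')^2=\|z\|^2-\|\Pi_{L\cap L'}w\|^2\ge\delta_{j-1}-3\delta_j=(\Theta-3)\delta_j.$$

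Now (3.8) follows from the choice of $K$ and $\Theta$.

*Step 2.* Let $w$ be any maximizer in (3.7). Since $0$ satisfies the constraints strictly, the Kuhn–Tucker conditions give

$$x=\sum_L\alpha_L\Pi_Lw,\qquad\alpha_L>0,$$

where the sum extends over some of the active constraints.

Let $x\notin L_i$. Then the sum contains at least one $L\not\subset L_i$, and only such $L$ contribute to $P_ix$. For each of them, with $j=\dim L$, (3.8) yields

$$\|P_i\Pi_Lw-P_iw\|\le\operatorname{dist}(w,L)\le\sqrt{\delta_j}\le(\gamma/8)\|P_iw\|.$$

Thus $P_ix$ is a positive multiple of $P_iw+e$, where $\|e\|\le(\gamma/8)\|P_iw\|$. By (3.5),

$$r_i\cdot w\le-\gamma\|r_i\|\,\|P_iw+e\|+\|r_i\|\,\|e\|\le-\tfrac34\gamma\|r_i\|\,\|P_iw\|.$$

Since $\|P_iw\|\ge(8/\gamma)\sqrt{\delta_m}$, we obtain

$$r_i\cdot w\le-\eta\|r_i\|\qquad\text{if } x\notin L_i. \tag{3.9}$$

*Step 3.* Let $H$ be the smallest member of $\mathcal L$ containing $x$. Let $w$ be a maximizer and $w_0=\Pi_Hw$. We show that $w_0+z$ is also a maximizer whenever $z\in H^\perp$ and $\|z\|\le\eta$. Clearly $(w_0+z)\cdot x=w\cdot x$, so only the constraints have to be checked.

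If $L\subset H$, then $\Pi_L(w_0+z)=\Pi_Lw$. If $L\not\subset H$, apply (3.8) to $w_0$ with $L'=H$. Since $w_0\in H$, we have $\|\Pi_Lw_0\|^2<1-3\delta_j$. Hence

$$\|\Pi_L(w_0+z)\|^2\le1-3\delta_j+2\eta+\eta^2\le1-\delta_j.$$

*Step 4.* The vector $r_H=\sum_{i:\,x\in L_i}r_i$ belongs to $H^\perp$. Choose $z$ in Step 3 with $z\cdot r_H=-\eta\|r_H\|$, and apply (3.9) to the maximizer $w=w_0+z$. This gives

$$-w\cdot r\ge\eta\Big(\|r_H\|+\sum_{i:\,x\notin L_i}\|r_i\|\Big)\ge\eta\|r\|.$$

Both inequalities in (3.6) follow, since $V(x-r)\ge V(x)-w\cdot r$ and $\|w\|\le1$. ∎

### 3.3 Selection of the multipliers.

Under (A3), every loaded contact at which there is relative motion dissipates energy. Moreover, one change of variables makes all the subspaces $L_i(q)$ constant. These two facts allow us to use Proposition 2.

**Proposition 3.** *Assume (A1) and (A3), and let $q_*\in Q$. There are a neighborhood $\mathcal U$ of $q_*$, constants $c,\Lambda>0$ and a locally Lipschitz function $E(q,v)$ with the following property. If $q\in\mathcal U$, the reactions $r_i$ satisfy (2.3) at $(q,v)$, and $r=\sum r_i$, then*

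$$E(q,v)\le E(q,v-r)-c\|r\|, \tag{3.10}$$

$$\lambda_i\le\Lambda\|r\|\qquad\text{whenever } v\notin L_i(q). \tag{3.11}$$

**Proof.** The matrix $X=X(q)=Z(q_*)^{-1}Z(q)$ maps $L_i(q)$ onto $L_i=L_i(q_*)$, and $X(q_*)=I$. By (A3) and continuity, there are $c_0,C_0>0$ such that on a compact neighborhood of $q_*$

$$c_0\|P_iXw\|\le|g_i\cdot w|+D_i(q,w)\le C_0\|P_iXw\|\qquad\text{for all } w.$$

Put $x=Xv$, $\tilde r_i=X^{-T}r_i$ and $\tilde r=X^{-T}r$. By (2.3b), $|r_i\cdot w|\le C_0\lambda_i\|P_iXw\|$. Hence $\tilde r_i\in L_i^\perp$ and $\|\tilde r_i\|\le C_0\lambda_i$. By (2.4),

$$\tilde r_i\cdot x\le-c_0\lambda_i\|P_ix\|.$$

Thus Proposition 2 applies to the $\tilde r_i$ with $\gamma=c_0/C_0$. If $P_ix\ne0$, the last inequality and (3.6) give $c_0\lambda_i\le\|\tilde r_i\|\le\|\tilde r\|/\eta$. This proves (3.11).

Let $E(q,v)=V(X(q)v)$, and choose $\mathcal U$ so small that $\|XX^T-I\|\le\eta/2$. Since $X(v-r)=x-\tilde r-(XX^T-I)\tilde r$,

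$$E(q,v-r)\ge V(x-\tilde r)-\tfrac\eta2\|\tilde r\|\ge E(q,v)+\tfrac\eta2\|\tilde r\|.$$

This proves (3.10). ∎

No bound such as (3.11) can hold for all multipliers at the contacts without relative motion, since a jammed system may carry arbitrarily large internal forces. A selection is therefore necessary, as in [12]. We impose an artificial upper bound on the normal multipliers and show that it causes no penetration.

**Proposition 4.** *Assume (A1) and (A3), and let $Q_0\subset Q$ be compact. There is a $\Lambda$ such that, for every $q_j\in Q_0$ and every value of $v^-=v_j+hf_j$, the step (3.1) has a solution with*

$$\lambda_{ij}\le\Lambda\|v_{j+1}-v^-\|\qquad\text{for all } i. \tag{3.12}$$

**Proof.** By compactness, (3.11) holds on $Q_0$ with one constant $\Lambda$. Write $q=q_j$. Consider only the indices with $\phi_i(q)\le0$, and let the other reactions be zero. The sets

$$\mathcal K_i=\{\kappa\mid\kappa\cdot w\le D_i(q,w)\text{ for all } w\}$$

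are compact and convex, and $\min_{\kappa\in\mathcal K_i}\kappa\cdot v=-D_i(q,v)$.

Fix $\varepsilon>0$ and let $\bar R=\Lambda\|v^-\|+\varepsilon$. Given $\nu_i\in[0,1]$, $\kappa_i\in\mathcal K_i$ and $R\in[\varepsilon,\bar R]$, put

$$v=v^-+R\sum_i\nu_i(g_i+\kappa_i).$$

Associate with $(\nu,\kappa,R)$ all triples $(\hat\nu,\hat\kappa,\hat R)$ such that

- $\hat\nu_i$ minimizes $\hat\nu_i\,g_i\cdot v$ on $[0,1]$,
- $\hat\kappa_i$ minimizes $\hat\kappa_i\cdot v$ on $\mathcal K_i$,
- $\hat R=\min(\Lambda\|v-v^-\|+\varepsilon,\bar R)$.

This correspondence has a closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point.

At the fixed point, $\lambda_i=R\nu_i$ and $k_i=\lambda_i\kappa_i$ satisfy (2.3) at $(q,v)$. By (3.2), $\|v-v^-\|\le\|v^-\|$, and so $R=\Lambda\|v-v^-\|+\varepsilon$. Suppose that $g_i\cdot v<0$. Then $\lambda_i=R$, while $v\notin L_i(q)$ by (A3). This contradicts (3.11).

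Thus $v$ solves (3.1), with $\lambda_i\le\Lambda\|v-v^-\|+\varepsilon$. These solutions are bounded as $\varepsilon\to0$, and the solution set of (3.1) is closed. Any limit point satisfies (3.12). ∎

### 3.4 Proof of Theorem 1.

By Proposition 4, the recursion can be carried out with solutions satisfying (3.12), where $Q_0$ is the set in (3.3).

Now consider any sequence satisfying (3.1), and put $r^j=v_{j+1}-v_j-hf_j$. Cover $Q_0$ by finitely many open neighborhoods from Proposition 3. Since $\|q_{j+1}-q_j\|\le Ch$, the steps can be divided into blocks in each of which $q_j$ stays in one neighborhood. The number of blocks is bounded independently of $h$. Within a block, (3.3) and (3.10) give

$$E(q_{j+1},v_{j+1})\le E(q_j,v_{j+1})+Ch\le E(q_j,v_j)-c\|r^j\|+Ch.$$

The functions $E$ are bounded on the set (3.3). Summation yields $\sum_j\|r^j\|\le C$, which proves (a). For the selection (3.12) it also gives $\sum_{i,j}\lambda_{ij}\le p\Lambda\sum_j\|r^j\|\le C$, which proves (b). The remaining assertions follow from Proposition 1. ∎

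## 4. A problem with sliding friction alone.

In this section $\rho_i=0$ and $\mu_i=\mu$. We describe a system of two discs and determine the state of its contacts in any solution. We then show that the discs can neither pass a certain position nor stop.

### 4.1 Two discs in a channel.

Two homogeneous discs $A$ and $B$ have mass $1$ and diameter $1$. The floor is the line $y=0$. The ceiling is an arc of a circle with radius $5$ and center $O$, whose highest point is $(0,1+\cos\theta_*)$. Here $\theta_*>0$ is a small angle. The channel is inclined so that the acceleration of gravity is $(3\mu,-1)$. There are no other applied forces.

**Theorem 2.** *Let $\mu>0$, and let $\theta_*>0$ be sufficiently small, depending on $\mu$. There are a $T>0$ and a non-empty open set of initial data $(q_0,v_0)$, with all gaps positive, for which this system has no solution on $[0,T]$ in the sense of §2.*

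Let $C_A$ and $C_B=(x_B,y_B)$ be the centers. In the configuration $q_*$ given by

$$C_A=(\sin\theta_*,\tfrac12),\qquad C_B=(0,\tfrac12+\cos\theta_*),$$

the discs form a chain across the widest section. Their angles of rotation are arbitrary. Near $q_*$ the only relevant constraints are

$$\phi_1=y_A-\tfrac12,\qquad\phi_2=\|C_A-C_B\|-1,\qquad\phi_3=\tfrac92-\|C_B-O\|.$$

Let $(\sin\theta,-\cos\theta)$ and $(\sin\psi,-\cos\psi)$ be the unit vectors from $C_B$ towards $C_A$ and $O$. Thus $\psi$ has the sign of $-x_B$.

Denote the velocities of the centers by $a,b$, and the counterclockwise rim speeds by $\Omega_A,\Omega_B$. Then

$$\|v\|^2=\|a\|^2+\|b\|^2+\tfrac12(\Omega_A^2+\Omega_B^2).$$

The normal velocities $n_i=g_i\cdot v$ and the slip velocities are

$$\begin{aligned}n_1&=a_y,&u_1&=a_x+\Omega_A,\\ n_2&=(a-b)\cdot(\sin\theta,-\cos\theta),&u_2&=(a-b)\cdot(\cos\theta,\sin\theta)-\Omega_A-\Omega_B,\\ n_3&=b\cdot(\sin\psi,-\cos\psi),&u_3&=-b\cdot(\cos\psi,\sin\psi)+\Omega_B.\end{aligned} \tag{4.1}$$

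The three normals are linearly independent near $q_*$. Put $U_i=u_i/\mu$ and $M=1/(\mu\tan(\theta_*/2))$, and take $\theta_*$ so small that $M\ge7$. Addition in (4.1) gives

$$M(n_1+n_2+n_3)=U_1+U_2+U_3\qquad\text{at } q=q_*,\text{ for all } v. \tag{4.2}$$

The virtual power of the reactions on a velocity $w$ is $\sum_i(\lambda_in_i(w)-\mu F_iu_i(w))$, where $\mu F_i$ are the friction forces. Condition (2.3b) states that $|F_i|\le\lambda_i$, and that $F_i=\lambda_i\operatorname{sign}U_i$ when $U_i\ne0$ at $\sigma(s)$. By (4.2), the admissible forces $\lambda_i=1$, $F_i=1/M$ have zero resultant at $q_*$. The friction cone is therefore not pointed there.

### 4.2 The state of the contacts.

Let $z(q,v)$ be linear in $v$ and smooth in $q$. By (2.5), $z'$ is a linear form in $(\lambda,F,t')$ with coefficients continuous in $q$, plus a term $O(\|v\|^2)t'$. For the functions (4.1), the linear forms at $\theta=\psi=0$ are

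$$\begin{aligned}n_1'&=\lambda_1-\lambda_2-t',&U_1'&=-3F_1+F_2+3t',\\ n_2'&=-\lambda_1+2\lambda_2-\lambda_3,&U_2'&=F_1-6F_2+F_3,\\ n_3'&=-\lambda_2+\lambda_3+t',&U_3'&=F_2-3F_3-3t'.\end{aligned} \tag{4.3}$$

Introduce, in this order, the eight functions

$$\begin{gathered}z_1=n_1,\qquad z_2=n_1+2n_2,\\ z_3^\pm=\pm U_1+3z_1+\tfrac12z_2,\qquad z_4^\pm=\pm U_2+\tfrac32z_2,\\ z_5=M(n_1+n_2+n_3)-U_1-U_2+\tfrac14n_2+\tfrac52n_3,\qquad z_6=U_3+2z_5.\end{gathered}$$

We have the identity

$$z_5=(M+\tfrac52)n_3+z_3^-+z_4^-+(\tfrac M2-\tfrac{25}8)z_1+(\tfrac M2-\tfrac{15}8)z_2, \tag{4.4}$$

in which all coefficients are positive. By (4.2), $z_5=U_3+\frac14n_2+\frac52n_3$ at $q_*$. Hence the coefficients of all eight functions at $q_*$ have limits as $\theta_*\to0$.

Suppose that one of the functions is positive at $\sigma(s)$, while the preceding ones are non-positive there. Then the inequality in the second column below holds at $\sigma(s)$, and the contact law gives the third column. The last column bounds the limiting linear form for $z'$. It follows from (4.3), $|F_i|\le\lambda_i$ and the third column alone.

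| $z$ | velocity | multipliers | upper bound |
|---|---|---|---|
| $z_1$ | $n_1>0$ | $\lambda_1=0$ | $-\lambda_2-t'$ |
| $z_2$ | $n_2>0$ | $\lambda_2=0$ | $-\lambda_1-2\lambda_3-t'$ |
| $z_3^\pm$ | $\pm U_1>0$ | $F_1=\pm\lambda_1$ | $-\frac12\lambda_1-\frac12\lambda_2-\lambda_3-\frac12t'$ |
| $z_4^\pm$ | $\pm U_2>0$ | $F_2=\pm\lambda_2$ | $-\frac12\lambda_1-\frac32\lambda_2-2\lambda_3-\frac32t'$ |
| $z_5$ | $n_3>0$ | $\lambda_3=0$ | $-\frac14\lambda_1-\lambda_2-\frac12t'$ |
| $z_6$ | $U_3>0$ | $F_3=\lambda_3$ | $-\frac12\lambda_1-\lambda_2-\frac92\lambda_3-4t'$ |

In every row except the first, the bound is at most $-\frac14(\lambda_1+\lambda_2+\lambda_3+t')$. Since $|F_i|\le\lambda_i$, half of this margin survives a small change of the coefficients. In the first row the exact equation is

$$z_1'=-\lambda_2\cos\theta-\mu F_2\sin\theta-t',$$

so that $z_1'\le-t'$ for small $\theta$.

We can therefore first fix $\theta_*$, and then a neighborhood $\mathcal N$ of $(q_*,0)$, such that

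$$z'\le-t'/8\quad\text{whenever the condition on the multipliers in the row of } z\text{ holds}. \tag{4.5}$$

This is valid almost everywhere along any solution with $(q(s),v(s))\in\mathcal N$ for $s\in\Sigma$. The values of $v$ outside $\Sigma$ do not matter, since $t'=0$ there. The neighborhood will be decreased once more in §4.3, independently of the parameters chosen next.

For small $\delta>0$ there is a configuration $\bar q$ with $\phi_1=\phi_2=\phi_3=0$ and $x_B=-\delta$, which tends to $q_*$ as $\delta\to0$. Let

$$T=2\sqrt{\delta/\mu},\qquad\|q_0-\bar q\|<\varepsilon^2,\qquad\|v_0\|<\varepsilon,\qquad\phi_i(q_0)>0. \tag{4.6}$$

This set of initial data is open. It is non-empty because the normals are independent.

Every solution with these data satisfies

$$\|v(s)\|\le\varepsilon+\|f\|\,t(s),\qquad s\in\Sigma. \tag{4.7}$$

To see this, let $G(v)=(\alpha+\|v\|^2)^{1/2}$ with $\alpha>0$. Use the chain rule on $\Sigma$, and convexity on each component of its complement. With (2.4) this gives, for $s\in\Sigma$,

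$$G(v(s))-G(v_0)\le\int_0^s\nabla G(v\circ\sigma)\cdot v'\le\|f\|\,t(s).$$

Then let $\alpha\to0$.

By (4.7), we can fix $\delta$ so small that every solution on $[0,T]$ with $\varepsilon\le\delta$ remains in $\mathcal N$ for $s\in\Sigma$. From now on $C$ denotes constants independent of $\varepsilon$ and of the solution.

**Proposition 5.** *Let $\varepsilon$ be sufficiently small. For every solution with data (4.6) there is a $t_1\le C\varepsilon$ such that, for almost all $t\in[t_1,T]$,*

$$n_1=n_2=n_3=0,\qquad u_1=u_2=0,\qquad u_3\le0. \tag{4.8}$$

**Proof.** Let $z$ be one of the eight functions, and let $s_1\in\Sigma$. Suppose that the preceding functions are non-positive on $\Sigma\cap[s_1,1]$.

Assume that $z(s_2)>0$ for some $s_2\in\Sigma$ with $s_2>s_1$. Let $s_*$ be the last point of $\Sigma\cap[s_1,s_2]$ at which $z\le0$, or $s_*=s_1$ if there is none. Then $z(\sigma(s))>0$ for $s_*<s\le s_2$. The table and (4.5) give

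$$0<z(s_2)\le z(s_*)-\big(t(s_2)-t(s_*)\big)/8.$$

Hence $z(s_*)>0$, so that $s_*=s_1$ and $t(s_2)<t(s_1)+8z(s_1)$. By (4.7), $|z(s_1)|\le C(\varepsilon+t(s_1))$. Applying this to the functions in order, we find that all eight are non-positive on $\Sigma$ after a time $C\varepsilon$.

We now use $t$ as the variable. After the time just found, $\dot\phi_1=z_1\le0$. As long as $\phi_1>0$ we have $\lambda_1=0$, and by (4.5) the function $z_1$ decreases at a rate of at least $1/8$. At times of order $\varepsilon$ the gaps are $O(\varepsilon^2)$, by (4.6) and (4.7). Thus $\phi_1$ reaches zero within a further time $C\varepsilon$, and remains zero.

Thereafter $n_1=0$ and $z_2=2\dot\phi_2$ almost everywhere. The same argument closes the second contact. Then $z_1=z_2=0$, and the inequalities $z_3^\pm\le0$, $z_4^\pm\le0$ give $U_1=U_2=0$. By (4.4), $z_5=(M+\frac52)\dot\phi_3$, and the same argument closes the third contact. Finally $z_5=0$ and $U_3=z_6\le0$. ∎

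### 4.3 Proof of Theorem 2.

Consider the velocities with $n_1=n_2=u_1=u_2=0$. By (4.1) they are parametrized by $b_x$ and a number $\zeta$:

$$a-b=\zeta(\cos\theta,\sin\theta),\qquad a_y=0,\qquad\Omega_A=-a_x,\qquad\Omega_B=a_x+\zeta.$$

With $\beta=1+\cos\theta+\sin\theta\sin\psi$ we obtain

$$n_3=b_x\sin\psi+\zeta\sin\theta\cos\psi,\qquad u_3=b_x(1-\cos\psi)+\beta\zeta.$$

Elimination of $\zeta$ gives

$$\beta n_3-u_3\sin\theta\cos\psi=\kappa\,b_x\sin\psi,\qquad\kappa=\beta-\sin\theta\cos\psi\tan(\psi/2). \tag{4.9}$$

Among these velocities let $w(q)$ be the one with $b_x=1$, $u_3=0$, and let $\tilde w(q)$ be the one with $b_x=1$, $n_3=0$. Both are smooth near $q_*$. At $q_*$ both equal the pure rolling motion $a=b=(1,0)$, $\Omega_A=-1$, $\Omega_B=1$, for which $\|w\|^2=3$ and $w\cdot f=6\mu$.

Put $J=w(q)\cdot v$. The only reaction which does work on $w$ is the normal force at the third contact. Hence

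$$J'=\lambda_3n_3(w)+t'\big(w\cdot f+O(\|v\|^2)\big). \tag{4.10}$$

We take $\mathcal N$ so small that $\beta$, $\kappa$ and $\sin\theta\cos\psi$ are positive, that $2\le w\cdot\tilde w\le4$, and that the coefficient of $t'$ in (4.10) is at least $5\mu$.

Suppose now that a solution with data (4.6) exists, with $\varepsilon$ small.

*The discs cannot pass the widest section.* By (4.8) and (4.9), $b_x\sin\psi\ge0$ for almost all $t\ge t_1$. This means that $x_B\dot x_B\le0$, so $|x_B|$ does not increase. Since $x_B(t_1)=-\delta+O(\varepsilon^2)<0$, we have

$$x_B\le0\quad\text{and}\quad\psi\ge0\qquad\text{on }[t_1,T]. \tag{4.11}$$

*The discs cannot stop.* By (4.9) and (4.11), $n_3(w)=\kappa\sin\psi/\beta\ge0$. Thus (4.10) gives $J'\ge5\mu t'$ after the time $t_1$, also during impacts. With (4.7) this yields

$$J\ge5\mu(t-t_1)-C\varepsilon.$$

By (4.8), $v=\dot x_B\tilde w$ for almost all $t\ge t_1$. Hence $J=(w\cdot\tilde w)\,\dot x_B$, and

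$$\dot x_B\ge\tfrac54\mu(t-t_1)-C\varepsilon.$$

Integration gives

$$x_B(T)\ge-\delta+\tfrac58\mu T^2-C\varepsilon=\tfrac32\delta-C\varepsilon.$$

For small $\varepsilon$ this contradicts (4.11). ∎

**Remark.** No integrability of the individual multipliers was used. The obstruction is that entering the narrowing part of the channel requires a slip which friction forbids. Up to and including the widest section, on the other hand, no finite contact force or impulse can reduce the momentum $J$ of the rolling motion.

**Corollary.** *For the system and initial data of Theorem 2, every family of solutions of (3.1) on $[0,T]$ has $\sum_{i,j}\lambda_{ij}\to\infty$ as $h\to0$, however the multipliers are selected. If any coefficients $\rho_i>0$ are introduced at all contacts, the same initial value problem has a solution with finite impulses.*

**Proof.** A subsequence with bounded impulses would give a solution by Proposition 1, contrary to Theorem 2. The second statement is a case of Theorem 1. ∎

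## 5. Generalizations.

Since $D_i$ is an arbitrary seminorm satisfying (A3), Theorem 1 includes anisotropic friction and laws which couple sliding, rolling and spinning.

The only kinematic property used in §3.3 is that one smooth invertible matrix $Z(q)$ makes all the subspaces $L_i(q)$ constant. This also holds for point masses and for bodies which translate without rotating, with $Q=\mathbb R^{dN}$ and constant $Z$. The relative motion is then determined by the normal and slip velocities, so (A3) is satisfied with $\mu_i>0$ and $\rho_i=0$. For such systems Theorem 1 gives existence under (A1) and (A2) with Coulomb's sliding friction alone.

Several questions are not answered here. Both theorems concern inelastic impacts and fixed obstacles. Theorem 1 asserts neither uniqueness nor that each collision reduces to a single algebraic impact. Finally, the step in Proposition 4 is obtained from a fixed point theorem. We have not shown that the cheaper step of [12], with extrapolated friction bounds and multipliers of least norm, satisfies the same estimates.
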